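# Scaling exponents of eddy diffusivities and sampling rates for planar flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling rules for estimating an eddy diffusivity from Lagrangian data have been derived from an assumed power law $\mathcal K^\xi\sim\kappa^\beta$ in the molecular diffusivity $\kappa$. General bounds allow any $\beta\in[-1,1]$, and we ask which exponents occur. We show that every smooth, steady, periodic, mean zero, incompressible planar flow obeys such a law in every direction, and that $\beta$ is one of the numbers $-1,\frac12,\frac23,\frac34,\dots,1$. The exponent is read off from the streamlines, and nothing is assumed about the stagnation points. The law holds up to constants for analytic flows, and up to a factor $\kappa^{o(1)}$ in general. To the same accuracy, the sampling interval beyond which the quadratic variation estimator has the correct mean is the reciprocal of the smallest eigenvalue of the eddy diffusivity. Other exponents occur for flows of finite smoothness and in three dimensions.

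## 1. Introduction

A coarse grained model of transport replaces the small scales of a flow by a few effective coefficients. To fit these coefficients to data, one has to know how they depend on the flow and at what time scale the data begin to reflect them. The aim of this paper is to settle both questions, at the level of scaling exponents, for steady periodic flows in the plane.

The Lagrangian trajectories that we consider solve
$$\dot x=v(x)+\sqrt{2\kappa}\,\dot W,\qquad x(t)\in\mathbb R^2, \tag{1.1}$$
where $v$ is smooth, $1$-periodic, divergence-free and of mean zero. At large scales $x(t)$ is a Brownian motion with an **eddy diffusivity** $\mathcal K$ [PS08]. For a unit vector $\xi$ we write $\mathcal K^\xi=\xi\cdot\mathcal K\xi$. When $\kappa$ is small, $\kappa\le\mathcal K^\xi\le C/\kappa$ [AM91].

Cotter and Pavliotis [CP09] studied the estimation of $\mathcal K^\xi$ by the subsampled quadratic variation
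$$\mathcal K^\xi_{N,\delta}=\frac1{2N\delta}\sum_{j=0}^{N-1}\big(\xi\cdot x((j+1)\delta)-\xi\cdot x(j\delta)\big)^2 . \tag{1.2}$$
Their small $\kappa$ analysis rests on a scaling hypothesis for the cell problem, under which
$$\mathcal K^\xi\sim\kappa^\beta,\qquad \beta=2\alpha+1,\qquad \alpha\in[-1,0]. \tag{1.3}$$
They obtain sufficient conditions on $\delta$ in terms of $\alpha$, and they find that the best sampling rate varies with the topology of the streamlines. This suggests the question studied here: *which values of the exponent in (1.3) belong to an actual flow, and what property of the streamlines selects the exponent and the sampling rate?*

For general flows, only the two ends of the range are well understood. There are criteria, in terms of first integrals of $v$, for $\mathcal K^\xi$ to be of order $\kappa^{-1}$ and for it to be of order $\kappa$ [BGW89, FP94, RZ07, Zla10].

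The results in between concern particular geometries. The law $\kappa^{1/2}$ for cellular flows goes back to the boundary layer analyses of [Chi79, Sow87, Shr87]. It was put on a rigorous footing in [FP94, Hei03, Kor04, NPR05]. The last two papers identify the prefactor for cellular flows whose stagnation points are nondegenerate. Another exponent, $2/3$, is familiar from formal calculations of heat transfer at a no-slip wall; see [Shr87]. The time scales of homogenization for several model flows were studied in [Fan02].

A general smooth flow may have curves or Cantor sets of stagnation points, infinitely many cells, and unbounded cells. To our knowledge it was not known that such a flow has a scaling exponent at all, nor that any value in $[-1,1]$ is excluded.

We prove that the exponent always exists and that
$$\beta\in\{-1\}\cup\Big\{\frac n{n+1}:n\ge1\Big\}\cup\{1\}. \tag{1.4}$$
Each of these values occurs. When there are no open streamlines, $n$ is the least order of vanishing of the stream function that a path has to cross in order to go round the torus in the direction $\xi$. We also show that the mean of (1.2) becomes correct in all directions at $\delta\approx\kappa^{-\beta_*}$, where $\beta_*$ is the largest exponent of the flow.

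The number $n/(n+1)$ is what the usual boundary layer balance predicts next to a straight separatrix of order $n$. The difficulty is to prove that no other geometry produces anything else. We do not construct boundary layers. Instead we show that, on any region where the stream function exceeds $s$ in modulus, the solution of the cell problem oscillates by at most about $(\mathcal K^\xi/s)^{1/2}$, whatever the shape of the region. The upper and the lower bounds both follow from this one estimate.

Oscillation estimates along streamlines were obtained for nondegenerate cells, by a different method, in [NPR05]. We borrow from Yomdin [Yom83] the idea of controlling the level sets of a smooth function by polynomial approximation. One step uses an elementary inequality of Fefferman–Phong type [Fef83].

In Section 2 we define the exponent of a flow. Section 3 contains the scaling law and its proof, and Section 4 treats the sampling rate. Examples are given in Section 5 and conclusions in Section 6. Two standard lemmas and two calculations are deferred to the appendices.

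## 2. The Cell Problem and the Streamline Topology

We write $v=(-\partial_2\psi,\partial_1\psi)$, where $\psi\in C^\infty(\mathbb T^2)$ is nonconstant and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. We put $\{f,g\}=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g$. Unless stated otherwise, integrals are over $\mathbb T^2$ and $\|\cdot\|$ is the norm of $L^2(\mathbb T^2)$.

Let $\chi^\xi$ be the mean zero periodic solution of $-(\kappa\Delta+v\cdot\nabla)\chi^\xi=v\cdot\xi$. The function $u=u_\psi=\xi\cdot x+\chi^\xi$ satisfies
$$\kappa\Delta u+\{\psi,u\}=0,\qquad \mathcal K^\xi=\kappa\|\nabla u\|^2=\kappa+\kappa\|\nabla\chi^\xi\|^2 . \tag{2.1}$$
For periodic $f$, integration by parts gives
$$\kappa\int\nabla u\cdot\nabla f=\int f\{\psi,u\}=\int\psi\{u,f\}. \tag{2.2}$$
If $F-\xi\cdot x$ is periodic, we may take $f=u-F$ and obtain
$$\mathcal K^\xi=\kappa\int\nabla u\cdot\nabla F-\int\psi\{u,F\}. \tag{2.3}$$

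The following two lemmas are proved in Appendix A.

**Lemma 2.1.** *The function $u$ has no critical points, and it is the first component of a diffeomorphism $(u,y):\mathbb R^2\to\mathbb R^2$.*

The *class* of a loop in $\mathbb T^2$ is the displacement $p\in\mathbb Z^2$ of its lift to the plane. An *open streamline* is a periodic orbit of $v$ in $\mathbb T^2$ of nonzero class. Loops with linearly independent classes intersect, so all open streamlines have the same class up to sign.

**Lemma 2.2.** *If there is no open streamline, then there is exactly one number $\psi_*$ such that every loop in $\{\psi\ne\psi_*\}$ has class zero.*

In this case we subtract a constant from $\psi$ so that $\psi_*=0$. We define the increasing open sets
$$U_n=\{x\in\mathbb T^2:\ \nabla^j\psi(x)\neq0\ \text{for some }0\le j\le n\},\qquad n\ge0 .$$
The **order of the flow in the direction** $\xi$ is
$$n(\xi)=\inf\{n:\ U_n\text{ contains a loop whose class }p\text{ satisfies }\xi\cdot p\ne0\}. \tag{2.4}$$
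By Lemma 2.2, $1\le n(\xi)\le\infty$. If $\psi$ is analytic, then $U_n=\mathbb T^2$ for some $n$, and so $n(\xi)$ is finite.

Finally, we define
$$\beta(\xi)=\begin{cases}-1&\text{if there is an open streamline of class $p$ and }\xi\cdot p\ne0,\\ 1&\text{if there is an open streamline of class $p$ and }\xi\cdot p=0,\\ \dfrac{n(\xi)}{n(\xi)+1}&\text{if there is no open streamline,}\end{cases}$$
where the last fraction is read as $1$ when $n(\xi)=\infty$.

All estimates below are for small $\kappa$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. To treat smooth and analytic flows together, we write $a\lessapprox b$ to mean

- $a\le Cb$, when $\psi$ is real analytic;
- $a\le C_\epsilon\kappa^{-\epsilon}b$ for every $\epsilon>0$, otherwise.

We write $a\approx b$ if $a\lessapprox b$ and $b\lessapprox a$. The constants may depend on $\psi$ and on fixed choices, such as an integer $n$ or a loop. They do not depend on $\kappa$ or on the parameters $s$ and $R$ used below.

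## 3. Small $\kappa$ Asymptotics for the Eddy Diffusivity

### 3.1. The scaling law

The main result of the paper is the following.

**Theorem 3.1.** *Let $v\not\equiv0$ be a smooth, $1$-periodic, divergence-free, mean zero vector field on $\mathbb R^2$. Then, for every unit vector $\xi$,*
$$\lim_{\kappa\to0}\frac{\log\mathcal K^\xi}{\log\kappa}=\beta(\xi).$$
*If $v$ is real analytic, or has an open streamline, then $\mathcal K^\xi\asymp\kappa^{\beta(\xi)}$.*

**Remark 3.2.** The only possible values of $\alpha$ in (1.3) are therefore $-1,-\frac14,-\frac16,-\frac18,\dots,0$. In particular, no smooth planar flow has an exponent strictly between those of the shear flow and the Taylor–Green flow.

**Remark 3.3.** Suppose that there are no open streamlines and that the level $\psi_*$ contains finitely many stagnation points. Then $U_1$ contains loops of every class, and $\beta=\frac12$ however degenerate these points are. The case of open streamlines is known [FP94, Zla10], and we include its short proof for completeness.

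**Remark 3.4.** Ryzhik and Zlatoš [RZ07] proved that, in a planar periodic incompressible mean zero flow with unit molecular diffusivity, the minimal KPP front speed is comparable to the square root of the eddy diffusivity. The constants do not depend on the flow. By Theorem 3.1, the front speed in the flow $Av$ grows as $A\to\infty$ with one of the exponents $1,\frac14,\frac16,\frac18,\dots,0$.

The proof requires three lemmas. In Sections 3.2 and 3.3 we assume that there is no open streamline, we fix an integer $n\ge1$, and we set
$$r=\kappa^{1/(n+1)},\qquad h=r^n=\kappa/r,\qquad k=2n+2 . \tag{3.1}$$
The estimates in these two sections are uniform in $\xi$.

### 3.2. The geometry of the level sets

If $\psi$ is analytic we put $P=\psi$. Otherwise we let $P$ be the square Fourier partial sum of $\psi$ of least degree $d\geq1$ such that
$$\|\psi-P\|_{C^n}\le\kappa^2 . \tag{3.2}$$
The Fourier coefficients of $\psi$ decay faster than any power. Hence $d\lessapprox1$ and $\|P\|_{C^k}\le C$.

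We subtract the identities (2.2) for $\psi$ and for $P$, both with $f=u_\psi-u_P$. This gives $\kappa\|\nabla f\|^2=\int(\psi-P)\{u_\psi,f\}$, and therefore
$$\|\nabla(u_\psi-u_P)\|\le\kappa\|\nabla u_\psi\| . \tag{3.3}$$
We may thus work with $P$ instead of $\psi$. When there is no open streamline we write, from now on,
$$u=u_P,\qquad E=\kappa\|\nabla u\|^2\asymp\mathcal K^\xi .$$
Lemma 2.1 and (2.1)–(2.3) hold with $P$ and $E$ in place of $\psi$ and $\mathcal K^\xi$.

Let $\mathcal F$ be the real linear span of the functions $1$, $\cos2\pi x_i$, $\sin2\pi x_i$ for $i=1,2$, and $|\nabla^jP|^2$ for $0\le j<n$. We use the following fact.

> **(B)** Uniformly in $f,g\in\mathcal F$, the subsets $\{f>0\}$ and $\{f=g=0\}$ of $\mathbb T^2$ have $\lessapprox1$ connected components.

For trigonometric polynomials, regard $\mathbb T^2$ as a product of two circles in $\mathbb R^4$. Then (B) follows from the Oleinik–Petrovsky–Thom–Milnor bound: a subset of $\mathbb R^4$ defined by at most four polynomial equations or inequalities of degree at most $d$ has at most $Cd^C$ components [BPR06, Ch. 7].

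For analytic $\psi$, normalize the coefficients of $f$ and $g$ to lie in a unit ball. Then (B) follows from Gabrielov's theorem: the fibres of a projection of a relatively compact subanalytic set have a uniformly bounded number of components [BM88].

An *$s$-cell* is a connected component of $\{|P|>s\}$ in the plane. We put $Q_R=[-R,R]^2$.

**Lemma 3.5.** *Let $0$ be a regular value of $f\in\mathcal F$. The following bounds are uniform in $f$ and in $g\in\mathcal F$.*

*(i) The curve $\{f=0\}\subset\mathbb T^2$ has length $\lessapprox1$, and $\int_{\{f=0,\ |g|\le2\}}|dg|\lessapprox1$.*

*(ii) If $\xi$ is orthogonal to the class of every loop in $\{f>0\}\subset\mathbb T^2$, then there is a function $\theta$ on this set with $\nabla\theta=\xi$ and $|\theta|\lessapprox1$.*

*(iii) There is a number $D$, with $1\le D\lessapprox1$, such that every $s$-cell with $s\ge\kappa$ has diameter at most $D$. For $R\ge1$, the number of $s$-cells that meet $Q_R$ is $\lessapprox R^2$.*

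*Proof.* (i) Almost every $t$ is a regular value of the restriction of $g$ to the curve. For such $t$ the set $\{f=g-t=0\}$ is discrete, so by (B) it has $\lessapprox1$ points. Integration over $t\in[-2,2]$ gives the second bound. The first follows by taking $g=\cos2\pi x_i$ and $g=\sin2\pi x_i$.

(ii) Let $B$ be a component of $\{f>0\}$. By hypothesis, $\xi\cdot dx=d\theta$ on the compact surface $\bar B$. If $t\in\theta(\bar B)\setminus\theta(\partial B)$, then $\{\theta=t\}$ contains a closed geodesic of $\mathbb T^2$, which has length at least $1$. By the coarea formula, the set of such $t$ has measure at most $|B|\le1$. Thus the interval $\theta(\bar B)$ has length at most $1+\operatorname{length}(\partial B)\lessapprox1$. It remains to subtract a constant on each $B$.

(iii) Choose a regular value $s_0\in(\kappa/2,\kappa)$ of $|P|$. By (3.2), the set $\{P^2-s_0^2>0\}$ lies in $U_0$, where every loop has class zero. Part (ii), applied to the two coordinate directions, bounds the diameters of the $s_0$-cells. Every $s$-cell lies in one of these. By (B) there are $\lessapprox1$ $s$-cells up to integer translation, and the last assertion follows. $\square$

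Being bounded, an $s$-cell with $s\ge\kappa$ is disjoint from its nonzero integer translates.

### 3.3. The oscillation estimate

The next lemma is the central step.

**Lemma 3.6.** *Let $s\ge2\kappa$. On every $s$-cell $A$,*
$$\operatorname{osc}_Au\lessapprox\omega(s):=\sqrt E\,\big(s^{-1/2}+\kappa^{1/2}s^{-1-1/k}\big).$$

*Proof.* Let $Y(s,R)\subset\mathbb R$ be the union of the intervals $u(\bar A)$ over the $s$-cells $A$ that meet $Q_R$. We will show that $u$ takes few values on the $s$-cells which it does not already take on the $2s$-cells:
$$|Y(s,R)\setminus Y(2s,R+2D)|\lessapprox R^4\omega(s),\qquad s\ge2\kappa,\quad R\ge D . \tag{3.4}$$

This implies the lemma. Indeed, $Y(s,R)$ is empty for $s\ge\max|P|$, and $\omega(2^js)\le2^{-j/2}\omega(s)$. Applying (3.4) to the pairs $(2^js,(2j+1)D)$, we find
$$|Y(s,D)|\lessapprox\sum_{j\ge0}(2j+1)^4D^4\,2^{-j/2}\omega(s)\lessapprox\omega(s).$$
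An integer translation does not change $\operatorname{osc}_Au=|u(A)|$, and a suitable one makes $A$ meet $Q_D$.

To prove (3.4), let $A$ be one of the $\lessapprox R^2$ $s$-cells that meet $Q_R$. The set $u(A)\setminus Y(2s,R+2D)$ is a union of $\lessapprox R^2$ open intervals. It is therefore enough to show that every interval $[a,b]$ in this set has length $\ell=b-a\lessapprox\omega(s)$.

Let $A'$ be the $(s/2)$-cell containing $A$, and let $A''$ be the set of points within distance $1$ of $A'$. Then $A''\subset Q_{R+2D}$, and by periodicity
$$|A''|\lessapprox1,\qquad \kappa\|\nabla u\|^2_{L^2(A'')}\lessapprox E. \tag{3.5}$$
Choose $\phi\in C_c^\infty(a,b)$ with $0\le\phi\le1$, $\int\phi\ge\ell/2$ and $|\phi'|\le C/\ell$. Put $w=\phi(u)$. Since $[a,b]$ misses $Y(2s,R+2D)$,
$$|P|\le2s\quad\text{at every point of $A''$ where }w\ne0 . \tag{3.6}$$

*Step 1: the flux through the strip $\{a<u<b\}$.* Let $G$ be a smooth function with $G=0$ on $(-\infty,5s/8]$, $G=s$ on $[7s/8,\infty)$, $|G'|\le C$ and $|G''|\le C/s$.

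In the coordinates of Lemma 2.1, the set $\Sigma=\{a<u<b\}$ is the strip $(a,b)\times\mathbb R$. Since $A$ is connected and $[a,b]\subset u(A)$, there is a simple arc $\gamma\subset A$ that crosses $\Sigma$ from one side to the other. It divides $\Sigma$ into two parts. Let $\nu$ be the indicator function of the part that contains the end $y\to+\infty$. Define
$$H=\nu\,\big(G(|P|)\mathbf 1_{A'}-s\big),\qquad \zeta=\nu\,w\,G'(|P|)\mathbf 1_{A'} .$$
Near $\gamma$ we have $G(|P|)=s$ and $G'(|P|)=0$. Hence $H$ is smooth in $\Sigma$, and $\zeta$ is a smooth function on $\mathbb R^2$ with compact support in $A'$.

Moreover, $H=0$ near the end $y\to-\infty$ and $H=-s$ near the end $y\to+\infty$. As $P$ has one sign on $A'$,
$$\Big|\int_{\mathbb R^2}\zeta\{P,u\}\Big|=\Big|\int_\Sigma\phi(u)\,dH\wedge du\Big|=\Big|\int_a^b\phi(t)\int_{\mathbb R}\partial_yH\,dy\,dt\Big|\ge\frac{s\ell}2 .$$
By (2.1), the integral on the left equals $\kappa\int_{\mathbb R^2}\nabla\zeta\cdot\nabla u$. Also $|\nabla\zeta|\le C\ell^{-1}|\nabla u|+Cs^{-1}w|\nabla P|$. Therefore
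$$s\ell\le C\kappa\,\|\nabla u\|_{L^2(A')}\Big(\ell^{-1}\|\nabla u\|_{L^2(A')}+s^{-1}\|w\nabla P\|_{L^2(A')}\Big). \tag{3.7}$$

*Step 2: a Hardy inequality.* Let $\lambda=\min(1,s^{1/k})$. We claim that
$$\int_{A'}w^2|\nabla P|^2\le Cs^2\int_{A''}\big(|\nabla w|^2+\lambda^{-2}w^2\big). \tag{3.8}$$
We use the Landau–Kolmogorov inequality on an interval $J$:
$$\sup_J|f'|\le C_k\Big(|J|^{-1}\sup_J|f|+|J|^{k-1}\sup_J|f^{(k)}|\Big).$$
Divide a horizontal line into segments of length $\lambda$. Let $J_0$ be a segment that meets $A'$, so that $J_0\subset A''$. Let $J$ be a component of $J_0\cap\{w\ne0\}$. By (3.6), and since $|J|^k\le s$, we have $|\partial_1P|\le Cs/|J|$ on $J$.

If $J=J_0$, then $|J|=\lambda$. Otherwise $w$ vanishes at an endpoint of $J$, and so $\int_Jw^2\le|J|^2\int_J|\partial_1w|^2$. In both cases
$$\int_Jw^2|\partial_1P|^2\le Cs^2\int_J\big(|\partial_1w|^2+\lambda^{-2}w^2\big).$$
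We sum over $J$ and $J_0$ and integrate in $x_2$. The same argument on vertical lines controls $\partial_2P$, and (3.8) follows.

*Step 3: conclusion.* We have $|\nabla w|\le C|\nabla u|/\ell$. Also $\lambda^{-1}\le Cs^{-1/k}$, because $s\le\max|P|\leq C$. Inserting (3.8) and (3.5) in (3.7) gives
$$s\ell\lessapprox\frac E\ell+s^{-1/k}\sqrt{\kappa E}.$$
Hence $\ell\lessapprox\omega(s)$, as required. $\square$

By (3.1), $\kappa^{1/2-1/k}=h^{1/2}$. Consequently
$$\omega(h)\le2\sqrt{E/h},\qquad \int_{2\kappa}^{2h}\omega(s)\,ds\le C\sqrt{Eh}. \tag{3.9}$$

**Lemma 3.7.** *Let $\Gamma$ be a smooth loop in $U_n$, of class $p$. There is a translate of $\Gamma$ such that the oscillation of $u$ along one period of its lift is $\lessapprox\sqrt{E/h}$. In particular,*
$$(\xi\cdot p)^2\,h\lessapprox E . \tag{3.10}$$

*Proof.* Fix $\eta\in(0,\frac12)$ such that the closed $\eta$-neighbourhood $V$ of $\Gamma$ lies in $U_n$. Let $S=V\cap\{|P|\le h\}$, on which $|\psi|\le2h$.

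Near each point of $V$, either $\psi$ itself or a directional derivative $\partial_e^j\psi$ with $1\le j\le n$ is bounded away from zero. Van der Corput's sublevel estimate states that $|\{|f|\le t\}|\le C_j(t/c)^{1/j}$ on an interval where $|f^{(j)}|\ge c$ [CCW99]. We apply it on lines parallel to $e$ and use the compactness of $V$. This gives $|S|\le Ch^{1/n}=Cr$.

By averaging over $|z|\le\eta$, we find a translate $\Gamma+z$ with
$$\int_{(\Gamma+z)\cap S}|\nabla u|\,dl\le C\int_S|\nabla u|\le C\sqrt{rE/\kappa}=C\sqrt{E/h}.$$
This bounds the measure of the set of values that $u$ takes on the part of the lifted curve where $|P|\le h$. The rest of the curve is covered by $\lessapprox1$ $h$-cells. On each of these, $u$ has oscillation $\lessapprox\sqrt{E/h}$, by Lemma 3.6 and (3.9).

The range of $u$ on the curve is an interval, so its length is $\lessapprox\sqrt{E/h}$. Finally, the values of $u$ at the two ends of the curve differ by $\xi\cdot p$. $\square$

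### 3.4. Proof of Theorem 3.1

*No open streamline: the lower bound.* If $n(\xi)<\infty$, we apply (3.10) with $n=n(\xi)$ and obtain $\kappa^{\beta(\xi)}\lessapprox\mathcal K^\xi$. If $n(\xi)=\infty$, we use $\mathcal K^\xi\ge\kappa$.

*No open streamline: the upper bound.* It suffices to show that $E\lessapprox h$ for every integer $n$ with $1\le n\le n(\xi)$. For such $n$, the vector $\xi$ is orthogonal to the class of every loop in $U_{n-1}$. Put
$$\Psi=h^{-2}\sum_{j=0}^{n-1}r^{2j}|\nabla^jP|^2\in\mathcal F .$$
Outside $U_{n-1}$, (3.2) gives $\Psi\le C\kappa^4/h^2<\frac12$. Choose a regular value $\tau\in(\frac12,1)$ of $\Psi$. Lemma 3.5(ii) provides a function $\theta$ on $\{\Psi>\tau\}\subset\mathbb T^2$ with $\nabla\theta=\xi$ and $|\theta|\lessapprox1$.

Let $\rho$ be a fixed smooth function with $\rho=0$ on $(-\infty,1]$ and $\rho=1$ on $[2,\infty)$. We use (2.3) with
$$F=\xi\cdot x-\rho(\Psi)\theta,\qquad \nabla F=(1-\rho(\Psi))\xi-\theta\rho'(\Psi)\nabla\Psi .$$
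The gradient of $F$ is supported in $\{\Psi\le2\}$.

On that set $r^j|\nabla^jP|\le Ch$ for all $j\le n$; for $j=n$ this holds because $r^n=h$. Hence $|\nabla\Psi|\le C/r$ there. The coarea formula and Lemma 3.5(i) give $\int_{\{\Psi\le2\}}|\nabla\Psi|\lessapprox1$. Thus $\|\nabla F\|^2\lessapprox1/r$, and
$$\kappa\|\nabla u\|\|\nabla F\|\lessapprox\sqrt{E\kappa/r}=\sqrt{Eh}. \tag{3.11}$$
This bounds the first term in (2.3).

For the second term we write
$$P=P_0+\int_{2\kappa}^\infty\operatorname{sgn}(P)\,\mathbf 1_{\{|P|>s\}}\,ds,\qquad |P_0|\le2\kappa .$$
The contribution of $P_0$ is bounded by (3.11). The levels $s>2h$ contribute nothing, since $\Psi\ge P^2/h^2$.

Let $s\in(2\kappa,2h)$ be a regular value of $|P|$. Let $A$ be an $s$-cell and $c\in u(A)$. By Stokes' theorem and Lemma 3.6,
$$\Big|\int_A\{u,F\}\Big|=\Big|\int_{\partial A}(u-c)\,dF\Big|\lessapprox\omega(s)\int_{\partial A}|dF| .$$
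We sum over one lift $A$ of each component of $\{|P|>s\}\subset\mathbb T^2$. The sum of the last integrals is $\int_{\{|P|=s\}}|dF|$. This is $\lessapprox1$, by Lemma 3.5(i) with $f=P^2-s^2$ and $g=\Psi$.

Integrating in $s$ and using (3.9), we obtain $|\int P\{u,F\}|\lessapprox\sqrt{Eh}$. Now (2.3) reads $E\lessapprox\sqrt{Eh}$, that is, $E\lessapprox h$.

*An open streamline of class $p$.* Here $u=u_\psi$. The streamline lies in an annulus $\mathcal A$ of periodic orbits of class $p$, labelled by the values of $\psi$ in an open interval $I$. Take $g\in C_c^\infty(I)$ with $\int g=1$, and let $f=g(\psi)\mathbf 1_{\mathcal A}$. Since $u$ increases by $\xi\cdot p$ along each orbit,
$$\int f\{\psi,u\}=\xi\cdot p,\qquad \int\psi f\{\psi,u\}=(\xi\cdot p)\int_Isg(s)\,ds .$$
The first identity and (2.2) give $\mathcal K^\xi\ge c(\xi\cdot p)^2/\kappa$. The choice $F=\xi\cdot x$ in (2.3) gives $\mathcal K^\xi\le C/\kappa$.

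Suppose now that $\xi\cdot p=0$. The integral of the closed form $f\,d\psi$ over a loop of class $q$ is $\pm\det(p,q)$. A constant multiple of this form is therefore $dF$, for some $F$ with $F-\xi\cdot x$ periodic. By the second identity, the last term of (2.3) vanishes. Hence $\kappa\le\mathcal K^\xi\le\kappa\|\nabla F\|^2$. $\square$

## 4. The Critical Sampling Rate

We return to the estimator (1.2). As in [CP09], we take $x(0)$ uniformly distributed on the unit cell, so that $x(t)$ is stationary modulo $\mathbb Z^2$. Then
$$\mathbb E\,\mathcal K^\xi_{N,\delta}=\frac{m(\delta)^2}{2\delta},\qquad m(t)^2:=\mathbb E\big(\xi\cdot x(t)-\xi\cdot x(0)\big)^2 .$$
We define the **critical sampling interval** by
$$\delta_*=\inf\big\{\delta_0>0:\ \tfrac12\mathcal K^\xi\le\mathbb E\,\mathcal K^\xi_{N,\delta}\le2\mathcal K^\xi\ \text{ for all }\delta\ge\delta_0\text{ and all }\xi\big\}.$$
Let $\beta_*=\max_\xi\beta(\xi)$. The linear spans of the classes of loops in the sets $U_n$ form an increasing sequence of subspaces of $\mathbb R^2$. If there is no open streamline and these first fill $\mathbb R^2$ at the index $n$, then $\beta_*=n/(n+1)$. In all other cases $\beta_*=1$.

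**Theorem 4.1.** *Under the assumptions of Theorem 3.1,*
$$\Big|\big(\mathbb E\,\mathcal K^\xi_{N,\delta}/\mathcal K^\xi\big)^{1/2}-1\Big|\lessapprox\big(\kappa^{\beta_*}\delta\big)^{-1/2}, \tag{4.1}$$
*uniformly in $\xi$, $N$ and $\delta$. Moreover,*
$$\delta_*\approx\kappa^{-\beta_*}\approx\frac1{\min_\xi\mathcal K^\xi}.$$

**Remark 4.2.** The possible critical intervals are thus $\kappa^{-1/2},\kappa^{-2/3},\kappa^{-3/4},\dots,\kappa^{-1}$. The theorem concerns the relative bias of the estimator, and says nothing about its variance.

The bias is controlled by the ratio $\|\chi^\xi\|^2/\mathcal K^\xi$, as in [Fan02, CP09]. The next lemma bounds this ratio for every flow.

**Lemma 4.3.** *Uniformly in $\xi$, we have $\kappa^{\beta_*}\lessapprox\mathcal K^\xi$ and $\|\chi^\xi\|^2\lessapprox\kappa^{-\beta_*}\mathcal K^\xi$.*

*Proof.* If $\beta_*=1$, this follows from (2.1) and Poincaré's inequality. Otherwise $\beta_*=n/(n+1)$, and $U_n$ contains loops $\Gamma_1,\Gamma_2$ with independent classes $p_1,p_2$. We use the notation of Section 3.2, so that $h=\kappa^{\beta_*}$. Since $|\xi\cdot p_1|+|\xi\cdot p_2|\ge c$, (3.10) gives $h\lessapprox E$. This is the first assertion.

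Replace the two loops by the translates given by Lemma 3.7. They still intersect. Hence the periodic function $u-\xi\cdot x$ has oscillation $\lessapprox1+\sqrt{E/h}\lessapprox\sqrt{E/h}$ on $\Gamma_1\cup\Gamma_2$.

Each lift of $\Gamma_i$ stays within a bounded distance of a line parallel to $p_i$, and all its integer translates are also lifts. The complement of the union of all the lifts therefore has components of diameter at most $C$. The maximum principle for $u$ on each component gives
$$\operatorname{osc}_{\mathbb T^2}(u-\xi\cdot x)\lessapprox\sqrt{E/h}.$$
By (3.3) and Poincaré's inequality, $\|u_\psi-u\|\le C\sqrt{\kappa E}$. The second assertion follows. $\square$

*Proof of Theorem 4.1.* By Itô's formula, $u_\psi(x(\delta))-u_\psi(x(0))$ has second moment $2\mathcal K^\xi\delta$. Hence
$$\big|m(\delta)-\sqrt{2\mathcal K^\xi\delta}\big|\le2\|\chi^\xi\| .$$
Together with Lemma 4.3 this proves (4.1), and therefore $\delta_*\lessapprox\kappa^{-\beta_*}$. Lemma 4.3 and Theorem 3.1 also give $\min_\xi\mathcal K^\xi\approx\kappa^{\beta_*}$. It remains to bound $\delta_*$ from below.

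Suppose that there is an open streamline. From (1.1), $\mathbb E\,\mathcal K^\xi_{N,\delta}\le\delta\sup|v|^2+2\kappa$. On the other hand, $\mathcal K^\xi\ge c/\kappa$ for some $\xi$. Thus $\delta_*\ge c'/\kappa$.

Suppose that there is none, and choose $\xi$ with $\beta(\xi)=\beta_*$. Then $v\cdot\xi\not\equiv0$, since otherwise the regular level curves of $\psi$ would be straight, and hence open. For $t\le1$, (1.1) gives
$$m(t)\ge t\|v\cdot\xi\|-Ct^2-C\sqrt{\kappa t}.$$
So there are $t_0,c>0$ such that $m(t_0)\ge c$ for all small $\kappa$. For any $\delta>\delta_*$, stationarity and the triangle inequality yield
$$c\le m(t_0)\le m(\delta+t_0)+m(\delta)\le4\sqrt{\mathcal K^\xi(\delta+t_0)} .$$
Since $\mathcal K^\xi\to0$, it follows that $\delta_*\ge c'/\mathcal K^\xi\approx\kappa^{-\beta_*}$. $\square$

## 5. Examples

### 5.1. Flows of prescribed order

The shear flow has open streamlines. Its exponents are $-1$ and $1$, and $\delta_*\asymp\kappa^{-1}$.

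For positive integers $n_1\le n_2$, consider
$$\psi(x)=\sin^{n_1}(2\pi x_1)\,\sin^{n_2}(2\pi x_2).$$
Here $\psi_*=0$. A loop whose class has nonzero first component meets the line $x_1=0$, where $\psi$ vanishes to order at least $n_1$. The loop $x_2=\frac14$ lies in $U_{n_1}$. Thus $n(e_1)=n_1$, and likewise $n(e_2)=n_2$. We obtain
$$\mathcal K^{e_1}\asymp\kappa^{n_1/(n_1+1)},\qquad \mathcal K^{e_2}\asymp\kappa^{n_2/(n_2+1)},\qquad \delta_*\asymp\kappa^{-n_2/(n_2+1)} .$$
Every exponent in (1.4) is therefore attained by a trigonometric polynomial. The case $n_1=n_2=1$ is the Taylor–Green flow.

### 5.2. Finite smoothness and three dimensions

The next proposition, proved in Appendix B, shows that the list (1.4) depends on both infinite smoothness and planarity.

**Proposition 5.1.** *(i) Let $a>1$ be real and $\psi=|\sin\pi x_1\sin\pi x_2|^a$. Then $\mathcal K^{e_1}\asymp\kappa^{a/(a+1)}$.*

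*(ii) For the flow $v=(\sin^3 2\pi x_2,\,0,\,\cos2\pi x_1)$ on $\mathbb T^3$, we have $\mathcal K^{e_3}\asymp\kappa^{-2/5}$.*

By taking $a$ large and not an integer in (i), we see that no finite number of derivatives is enough to force (1.4).

## 6. Conclusions

We have determined the scaling exponent of the eddy diffusivity for all smooth, steady, periodic, mean zero, incompressible planar flows. In this class a power law need not be assumed, and its exponent takes only the values (1.4). In the absence of open streamlines, the relevant property of the flow is the integer (2.4). The same integer, taken in the direction of slowest transport, fixes the sampling interval at which the quadratic variation acquires the correct mean.

Three questions remain. We have not identified the prefactor, which is known for nondegenerate flows. We do not know whether the factor $\kappa^{o(1)}$ can be removed for smooth flows of finite order that are not analytic. Finally, the choice of the number of observations requires the variance of the estimator, which is not controlled by the quantities studied here.

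## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Results of this kind are classical in the plane; see [AN01]. We use the similarity principle of Bers and Vekua.

Let $z=x_1+ix_2$ and $f=\partial_zu$, which is periodic. By (2.1), $|\partial_{\bar z}f|\le|v||f|/(2\kappa)$. Hence $\partial_{\bar z}f=\mu f$ for a bounded periodic function $\mu$. Let $\mu_0$ be its mean, and let $q\in W^{1,4}(\mathbb T^2)$ solve $\partial_{\bar z}q=\mu-\mu_0$.

The function $f\exp(-q-\mu_0\bar z+\bar\mu_0z)$ is entire and bounded, and so it is constant. The constant is not zero, because $\nabla u$ has mean $\xi$. Thus $\nabla u$ never vanishes.

The vector field $\nabla u/|\nabla u|^2$ is smooth and periodic, so its flow is complete. This flow defines a diffeomorphism $\mathbb R\times\{u=0\}\to\mathbb R^2$ under which $u$ is the first coordinate. The curve $\{u=0\}$ is then connected and simply connected, so it is diffeomorphic to $\mathbb R$. $\square$

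*Proof of Lemma 2.2.* For a regular value $s$, the set $\{\psi=s\}$ is a finite, possibly empty, union of disjoint periodic orbits of class zero. They bound closed discs, any two of which are nested or disjoint. The complement of these discs is connected and contains loops of every class. Call $s$ *low* if $\psi>s$ on this complement, and *high* if $\psi<s$ there.

Loops with independent classes intersect, so every low value is smaller than every high value. Let $\psi_*$ be the supremum of the low values. Regular values below $\psi_*$ are low, and those above it are high.

By Sard's theorem, a loop in $\{\psi>\psi_*\}$ lies in $\{\psi>s\}$ for some high $s$. It is then contained in a disc, and has class zero. The same argument applies to $\{\psi<\psi_*\}$.

For uniqueness, let $c<\psi_*$ and choose a low value $s>c$. Then $\{\psi\neq c\}\supset\{\psi>s\}$ contains loops of nonzero class. The case $c>\psi_*$ is symmetric. $\square$

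## Appendix B. Proof of Proposition 5.1

(i) Put $r=\kappa^{1/(a+1)}$, $h=r^a=\kappa/r$, $\xi=e_1$, $u=u_\psi$ and $E=\mathcal K^{e_1}$. The level curves of $|\sin\pi x_1\sin\pi x_2|$ have bounded length, so the coarea formula gives
$$h^{-2}\int_{\{\psi\le2h\}}|\nabla\psi|^2\le C/r. \tag{B.1}$$
Let $\vartheta$ be smooth on $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. The set where $\psi\le2h$ and $\vartheta'(x_i)\ne0$ has area at most $Cr$. Let $\rho$ be as in Section 3.4, with the further condition $\int_0^2(1-\rho)=0$.

For the upper bound, take $F=\vartheta(x_1)(1-\rho(\psi/h))$ on the unit square, extended so that $F-x_1$ is periodic. By (B.1), $\|\nabla F\|^2\le C/r$. Stokes' theorem on the sets $\{\psi>s\}$ gives
$$\int\psi\{u,F\}=\int G(\psi)\{u,\vartheta(x_1)\},\qquad G(t)=\int_0^t\big(1-\rho(s/h)\big)\,ds .$$
Here $|G|\le Ch$, and $G(t)=0$ for $t\ge2h$. By (2.3),
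$$E\le C(\kappa r^{-1/2}+hr^{1/2})\|\nabla u\|\le C\sqrt{Eh}.$$

For the lower bound, take the periodic function equal to $f=h^{-1}\vartheta(x_2)\rho'(\psi/h)$ on the unit square. By (2.2) and an integration by parts,
$$\kappa\int\nabla u\cdot\nabla f=\int\rho(\psi/h)\{u,\vartheta(x_2)\}=1-\int\big(1-\rho(\psi/h)\big)\{u,\vartheta(x_2)\}.$$
By (B.1), $\kappa\|\nabla f\|\le Cr^{1/2}$. Hence $1\le Cr^{1/2}\|\nabla u\|=C\sqrt{E/h}$.

(ii) This is a critical layer calculation. Let $f(y)=\sin^32\pi y$ and $r=\kappa^{1/5}$. Integrals and norms are now over $\mathbb R/\mathbb Z$. The corrector is $\operatorname{Re}\big(e^{2\pi ix_1}\phi(x_2)\big)$, where
$$-\kappa\phi''+4\pi^2\kappa\phi-2\pi if\phi=1. \tag{B.2}$$
With $M^2=\int(|\phi'|^2+4\pi^2|\phi|^2)$, we have $\mathcal K^{e_3}=\kappa+\frac12\kappa M^2$ and $\kappa M^2=\operatorname{Re}\int\phi$.

Test (B.2) with $b(y/r)$, where $b\in C_c^\infty(\mathbb R)$ is even and has integral $1$. The function $f(y)b(y/r)$ is odd, so it has a primitive of norm at most $Cr^{9/2}$. Hence
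$$r\le C(\kappa r^{-1/2}+r^{9/2})M,$$
that is, $M\ge cr^{-7/2}$.

Next, let $g_0\in C_c^\infty(\mathbb R)$ be real, equal to $1$ near $0$, and of integral zero. Let $g$ be the periodic function $\sum_{j\in\mathbb Z}g_0((y-j/2)/r)$. It has a primitive of norm at most $Cr^{3/2}$, so $|\int g\phi|\le Cr^{3/2}M$.

Test (B.2) with the real function $(1-g)/f$, whose $H^1$ norm is at most $Cr^{-7/2}$, and take imaginary parts. This gives
$$\Big|\operatorname{Re}\int(1-g)\phi\Big|\le C\kappa r^{-7/2}M=Cr^{3/2}M .$$
Therefore $\kappa M^2\le Cr^{3/2}M$, that is, $M\le Cr^{-7/2}$. We conclude that $\kappa M^2\asymp r^{-2}=\kappa^{-2/5}$. $\square$
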